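# Tight bounds on the representation of renewable resources by partially renewable resources in project scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** Partially renewable resources generalize renewable resources, but the known transformation grows linearly in the planning horizon $\bar d$. We determine how far this growth can be reduced by auxiliary activities. Two partially renewable resources always suffice, and one does not. For $n$ activities on a single machine, the least total number of activities and listed periods is $(2+o(1))\sqrt{n\bar d}$, where $n\ge2$ and a common processing time are fixed and $\bar d\to\infty$. Unless NP = RP, the exponent $1/2$ is optimal even among pseudo-polynomial-time transformations that only allow the shortest project duration to be recovered from the new one. If period sets are encoded as intervals, polynomial size is possible. However, a small instance does not give a small search. We consider representations to which time lags are added afterwards, and procedures that partition start time domains and prune by temporal reasoning and minimum resource consumptions. For these, the effort is pseudo-polynomial already for two activities. Representations of polynomial size with $\mu\ge2$ resources require $\bar d^{\,\lceil n/(2\mu)\rceil-o(1)}$ pruning operations for fixed even $n$, and this exponent is optimal up to a constant factor.

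**Keywords** Project scheduling · Partially renewable resources · Renewable resources · Branch and bound · Lower bounds

## 1 Introduction

Partially renewable resources limit the total consumption over an arbitrary set of periods. Böttcher et al. (1999) used them in project scheduling and observed that they cover renewable resources: one introduces a separate resource for every period. Watermeyer and Zimmermann (2020) added minimum and maximum time lags, which gives the problem RCPSP/max-π. For this problem, Watermeyer and Zimmermann (2022) developed a branch-and-bound algorithm that partitions start time domains and has a tree of polynomial depth.

In Sect. 6.3 of the latter paper, the algorithm is also applied to transformed instances with renewable resources. It solves small benchmark instances that had resisted specialized methods, but deteriorates from 100 activities on and runs out of memory on the largest instances. The authors attribute this to the pseudo-polynomial growth caused by the transformation. They conclude from their experiments that procedures for the two resource types have to be combined. Two questions arise. Is the growth unavoidable? Would a better transformation make the combination unnecessary?

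In this paper, we answer both questions in the worst case. A *representation* is an RCPSP/max-π instance, possibly with auxiliary activities, whose feasible region projects onto the given one. Let $N$ be its number of activities and $K$ the number of periods that occur in its period sets. The classical transformation has $N=n+2$ and $K=\bar d$.

- The whole curve $NK\approx n\bar d$ is attainable with two resources, up to an additive term in $N$ that is polynomial in the input length. With period sets encoded as intervals, there is a polynomial transformation (Theorem 1).
- For $n\ge2$ activities of length $p$ on one machine, every representation has at least two resources and satisfies $NK\ge n(\bar d-np)$ (Theorem 2).
- Unless NP = RP, no pseudo-polynomial-time transformation whose optimal value efficiently yields the original one achieves $NK\le\mathrm{poly}\cdot\bar d^{\,1-\varepsilon}$. This holds already for classical precedence constraints (Theorem 3).
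- If time lags are added to a representation afterwards, partition-based enumeration can need $\Omega(\bar d/N)$ temporal reductions for two activities, whatever representation and partitions are used (Theorem 4). For compact representations with $\mu$ resources, the number of pruning operations grows like a power of $\bar d$ with exponent of order $n/\mu$ (Theorem 5).

We know of no earlier improvement on the transformation of Böttcher et al. (1999) and of no lower bound for it. The closest results concern integer programs. Kaibel and Weltge (2015) bound the size of formulations without additional variables. Jeroslow (1974) and Krishnamoorthy and Pataki (2009) show that particular knapsack constraints force large branch-and-bound trees. Our bounds allow auxiliary activities and hold for all representations at once.

Several of our tools are known. Theorem 1 uses the activity-based decomposition of a renewable resource (see Schutt et al. 2009) and the aggregation of equations (Bradley 1971). Shifting activities along binding time lags is standard (see Neumann et al. 2003). Watermeyer and Zimmermann (2023) use changes of the resource usage to restrict the start times that have to be enumerated. Theorem 3 combines Krentel's (1988) idea of counting the bits of an optimal value with the list decoding argument of Sivakumar (1999).

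Section 2 fixes the notation. Section 3 illustrates the transformation, which is presented in Sect. 4. Sections 5 and 6 contain the lower bounds on the instance size and on the enumeration effort, and Sect. 7 concludes.

## 2 Problem description

A project has activities $V=\{0,1,\dots,n+1\}$ with processing times $p_i\in\mathbb Z_{\ge0}$, where the events $0$ and $n+1$ are its start and end. Activities with $p_i>0$ are called real. An integer schedule $S$ is *time-feasible* if $S_0=0$ and $S_j-S_i\ge\delta_{ij}$ for all arcs $(i,j)$ of the project network. Every network contains the *standard arcs* $(0,i)$ with lag $0$, $(i,n+1)$ with lag $p_i$, and $(n+1,0)$ with lag $-\bar d$. Parallel arcs are allowed. Time-feasible schedules are closed under the componentwise minimum $\wedge$ and maximum $\vee$.

Activity $i$ is in process in the periods $S_i+1,\dots,S_i+p_i$. An instance $I$ of RCPSP/max has $m$ renewable resources with capacities $R_k$ and demands $r_{ik}$. In each period, the demands of the activities in process may add up to at most $R_k$. The RCPSP is the special case with precedence constraints and $\bar d=\sum_ip_i$. We write $|I|$ for the binary input length.

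An instance $I'$ of RCPSP/max-π has activities $V'$, end event $\omega$, horizon $\bar d'$, and $\mu$ partially renewable resources. Resource $k$ has a period set $\Pi_k\subseteq\{1,\dots,\bar d'\}$, a capacity $R'_k$, and demands $r^d_{vk}$. All capacities and demands are nonnegative integers. The usage and consumption of activity $v$ at start time $\tau$ are
$$r^u_{vk}(\tau)=\big|\,]\tau,\tau+p_v]\cap\Pi_k\big|,\qquad r^c_{vk}(\tau)=r^d_{vk}\,r^u_{vk}(\tau).$$
A schedule $y$ is *resource-feasible* if $r^c_k(y):=\sum_v r^c_{vk}(y_v)\le R'_k$ for all $k$. In both problems, a schedule is *feasible* if it satisfies the temporal and the resource constraints, and the project duration is minimized.

**Definition 1** Instance $I'$ *represents* $I$ if $V\subseteq V'$, both have the same start event, and the restrictions to $V$ of the feasible schedules of $I'$ are exactly the feasible schedules of $I$.

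We measure $I'$ by $N=|V'|$, by $K=|\bigcup_k\Pi_k|$, and by the number $J$ of maximal intervals of the sets $\Pi_k$, summed over $k$. The input length is at least $N+K$ if periods are listed, and at least $N+J$ if intervals are given by their end points. The length of a longest path from $u$ to $v$ in the network of $I'$ is denoted by $d_{uv}$. Every time-feasible schedule $y$ satisfies $y_v-y_u\ge d_{uv}$.

## 3 Numerical example

A sparse period set can determine a start time exactly. Let $\bar d=8$ and $\Pi=\{11,14,17\}$. We attach five auxiliary activities to an activity $i$ by fixed time lags. Three *probes* of length one occupy the periods $S_i+11$, $S_i+10$, and $S_i+9$. A *rising* activity occupies $]S_i,S_i+8]$, and a *falling* activity occupies $]S_i+8,S_i+17]$.

**Table 1** Usages of the auxiliary activities

| $S_i$ | Probe 0 | Probe 1 | Probe 2 | Rising | Falling |
|---|---|---|---|---|---|
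| 4 | 0 | 1 | 0 | 1 | 2 |
| 5 | 0 | 0 | 1 | 1 | 2 |
| 6 | 1 | 0 | 0 | 2 | 1 |
| 7 | 0 | 1 | 0 | 2 | 1 |

As Table 1 shows, the probes give the remainder of $S_i$ modulo 3, and the rising activity gives the quotient. Demands $0,1,2$ for the probes and $3$ for the rising activity yield the consumption $S_i$. Demands $2,1,0$ for the probes and $3$ for the falling activity yield $11-S_i$. Linear inequalities in the start times thus become resource constraints. A wider spacing in $\Pi$ saves periods and costs probes.

## 4 Transformation scheme

The general construction is given in Theorem 1. It relies on Lemma 1, which turns all renewable resource constraints into one equation. Let $U=\max\{2\bar d,\max_kR_k\}$.

**Theorem 1** *Let $I$ be an RCPSP/max instance and $b\in\{1,\dots,\bar d\}$. Then $I$ has a representation with two resources,*
$$K=\lfloor\bar d/b\rfloor+1,\qquad N\le nb+\mathcal O(n(n+m)\log U),$$
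*horizon $\bar d'=5\bar d$, and $S_\omega=S_{n+1}+4\bar d$ in every feasible schedule. It is computable in time polynomial in $|I|$, $b$, and $K$. For $b=1$, both period sets are the same interval, and the time is polynomial in $|I|$ if this interval is given by its end points.*

*Proof* We keep the network of $I$ and tie a new end event $\omega$ to $S_{n+1}+4\bar d$ by a minimum and a maximum time lag. Both resources have the period set $\Pi=\{\bar d+b,\bar d+2b,\dots,\bar d+Kb\}$. The original activities have no demands. Let $f(S,x)$ be the function from Lemma 1.

For a real activity $i$, write $S_i=bq+\rho$ with $0\le\rho<b$. Since $0\le S_i\le\bar d$, we have $0\le q<K$. We tie $b+2$ activities to $i$:

- Probe $j\in\{0,\dots,b-1\}$ has length one and occupies period $S_i+\bar d+b-j$. Its usage is $1$ if $j=\rho$ and $0$ otherwise.
- The rising activity starts at $S_i$ and has length $\bar d$. Its usage is $q$.
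- The falling activity starts at $S_i+\bar d$ and has length $Kb$. Its usage is $K-q$.

Let $\alpha\in\mathbb Z_{\ge0}$. Demands $\alpha j$ for the probes and $\alpha b$ for the rising activity give the consumption $\alpha S_i$. Demands $\alpha(b-1-j)$ for the probes and $\alpha b$ for the falling activity give $\alpha(Kb+b-1)-\alpha S_i$.

For each binary variable $x_e$, we add an activity of length one that time lags confine to the two start times $\bar d+b-2+x_e$, $x_e\in\{0,1\}$. An activity of length $Kb$ starts exactly at its completion. The usages of these two activities are $x_e$ and $K-x_e$.

As $Kb\le\bar d+b$, all auxiliary activities lie within $[0,4\bar d]$, so their standard arcs are satisfied. We can now choose nonnegative demands for which the two total consumptions are $f(S,x)+\gamma_1$ and $-f(S,x)+\gamma_2$ with integer constants $\gamma_1,\gamma_2$. With the capacities $\gamma_1$ and $\gamma_2$, the resource constraints state that $f(S,x)=0$. By Lemma 1, we have a representation.

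If some $\gamma_k$ is negative, then $f$ cannot vanish, because consumptions are nonnegative. In that case $I$ is unsolvable, and we use capacity zero and add a contradictory time lag.

With $\beta$ binary variables, we have $N\le n(b+3)+2\beta+3$. The claims on the running time follow from the construction. □

**Lemma 1** *In polynomial time, one can compute an affine function $f(S,x)$ with integer coefficients, in the start times of the real activities and $\beta=\mathcal O(n(n+m)\log U)$ binary variables, such that a time-feasible schedule $S$ of $I$ is feasible if and only if $f(S,x)=0$ for some $x\in\{0,1\}^\beta$.*

*Proof* For each ordered pair of distinct real activities $i,j$ that share a resource, we take binary variables $x_{ij},x'_{ij}$ and require
$$S_j+p_j-S_i\le\bar d(1-x_{ij}),\qquad S_i+1-S_j\le\bar d(1-x'_{ij}).$$
The value zero is always admissible, and the two variables cannot both be one. One of them can be one exactly if $j$ is not in process in period $S_i+1$. The load of a resource is maximal in the first period of some activity that demands it. Hence $S$ is feasible exactly if the variables can be chosen so that, in addition,
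$$r_{ik}+\sum_{j\ne i\text{ real},\ r_{jk}>0}r_{jk}(1-x_{ij}-x'_{ij})\le R_k$$
for all real $i$ and all $k$ with $r_{ik}>0$.

In any solution, all slacks lie in $\{0,\dots,U\}$. Writing them in binary gives equations $f_0=\dots=f_s=0$ with $s=\mathcal O(n(n+m))$. Choose an integer $M$ of polynomial length that exceeds every $|f_e|$ on the ranges of the variables, and set $f=\sum_eM^ef_e$. If $f=0$ and $e$ is the first index with $f_e\ne0$, then $M$ divides $f_e$, which is impossible. □

The choice $b=\lceil\sqrt{\bar d/n}\,\rceil$ gives
$$N+K\le2\sqrt{n\bar d}+\mathcal O(n(n+m)\log U).\tag{1}$$
The demands have polynomial length, but their values can be exponentially large.

## 5 Lower bounds on the instance size

Starting an activity one period earlier changes its usage by
$$r^u_{vk}(\tau-1)-r^u_{vk}(\tau)=\mathbf 1_{\Pi_k}(\tau)-\mathbf 1_{\Pi_k}(\tau+p_v).\tag{2}$$
We call the pair $(v,\tau)$ *critical for $k$* if this difference is one, that is, if $\tau\in\Pi_k$ and $\tau+p_v\notin\Pi_k$. At most $NK$ pairs are critical for some resource.

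For a feasible schedule $y$ of $I'$, an arc $(u,v)$ is *binding* if $y_v-y_u=\delta_{uv}$. Let $X(y,i)$ consist of $i$ and all activities from which $i$ is reachable along binding arcs. The *left shift of $y$ at $i$* decreases all start times in $X(y,i)$ by one.

**Lemma 2** *Let $y$ be feasible for $I'$, let $X=X(y,i)$, and let $z$ be the left shift of $y$ at $i$.*

(a) *Every $v\in X$ satisfies $y_i=y_v+d_{vi}$.*

(b) *If $0\notin X$, then $z$ is time-feasible. If $z$ then exceeds the capacity of resource $k$, some $v\in X$ with $r^d_{vk}>0$ has $(v,y_v)$ critical for $k$.*

(c) *Suppose that $I'$ represents $I$, that $i',i\in V$ have length $p\ge1$ and unit demand for a renewable resource of capacity one, and that $I$ has a feasible schedule with $S_i=0$. If $y_i=y_{i'}+p$, then $z$ is time-feasible, satisfies $z_i=z_{i'}+p-1$, and is not resource-feasible.*

*Proof* (a) A path of binding arcs from $v$ to $i$ has length $y_i-y_v$, and no path is longer.

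(b) Only arcs that enter $X$ lose slack, and none of them is binding. The second claim follows from (2) and $r^c_k(y)\le R'_k$.

(c) The schedule with $S_i=0$ has $S_{i'}\ge p$ and extends to $I'$. Thus $d_{0i}\le0$ and $d_{i'i}\le-p$. By (a), neither $0$ nor $i'$ lies in $X$. So $z$ is time-feasible, and $i'$ and $i$ overlap in $z$. By Definition 1, $z$ is not feasible. □

### 5.1 Representations

Let $M(n,p,\bar d)$ be the instance with $n$ activities of length $p\ge1$, unit demands for one renewable resource of capacity one, and only the standard arcs.

**Theorem 2** *Let $n\ge2$ and $\bar d\ge np$. Every representation of $M(n,p,\bar d)$ has at least two resources and satisfies*
$$NK\ge n(\bar d-np+1),\qquad NJ\max_{v\in V'}p_v\ge n(\bar d-np+1).$$

*Proof* Let $i\in\{1,\dots,n\}$ and $t\in\{(n-1)p,\dots,\bar d-p\}$. Start $i$ at time $t$ and process the other real activities directly before it without idle time. Extend this schedule to a feasible schedule $y^{i,t}$ of $I'$. By Lemma 2, there is a critical pair $(v,\tau)$ with
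$$y^{i,t}_v=\tau,\qquad\tau+d_{vi}=t.$$
We assign this pair to $(i,t)$.

Suppose that $(i,t)$ and $(j,t')$ with $t\le t'$ receive the same pair. If $i=j$, then $t=t'$. If $i\ne j$, then
$$y^{i,t}_j\ge\tau+d_{vj}=t'\ge t,$$
although $j$ precedes $i$ in $y^{i,t}$. The assignment is therefore injective, and there are at least $n(\bar d-np+1)$ critical pairs. This proves the first inequality. The second follows because, for a pair $(v,\tau)$ critical for $k$, the period $\tau$ is among the last $p_v$ periods of a maximal interval of $\Pi_k$.

Finally, take feasible schedules $y,y'$ with $(y_1,y_2)=(0,p)$ and $(y'_1,y'_2)=(p,0)$. Both $y\wedge y'$ and $y\vee y'$ are time-feasible and start activities 1 and 2 together. Each of them thus exceeds some capacity. It cannot be the same one, because
$$r^c_k(y\wedge y')+r^c_k(y\vee y')=r^c_k(y)+r^c_k(y')\le2R'_k.\qquad\square$$

Since $N+K\ge2\sqrt{NK}$, Theorem 2 and (1) show that the minimum of $N+K$ is $(2+o(1))\sqrt{n\bar d}$ for fixed $n,p$ and $\bar d\to\infty$. The order $\sqrt{n\bar d}$ is also necessary for long activities with $\bar d=2np$. The second inequality shows that long auxiliary activities are essential for the polynomial transformation in Theorem 1.

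### 5.2 General transformations

A transformation need not preserve the feasible region to be useful. It may change the activities or rescale time, as long as the shortest project duration can be recovered. Theorem 3 shows that this freedom does not improve the exponent. The scheduling part of the proof is given in Lemma 3.

**Theorem 3** *Let $c\ge1$ and $0<\varepsilon<1$. Suppose that two deterministic algorithms with running times polynomial in $|I|+\bar d$ exist. The first maps each solvable RCPSP instance $I$ to a solvable RCPSP/max-π instance $I'$ with $NK\le|I|^c\,\bar d^{\,1-\varepsilon}$. The second computes the shortest duration of $I$ from $I$ and the shortest duration of $I'$. Then* NP = RP.

*Proof* We use two published results. First, NP = RP holds if a polynomial algorithm accepts all uniquely satisfiable CNF formulas and rejects all unsatisfiable ones (Valiant and Vazirani 1986). Second, a bivariate polynomial over a prime field $\mathbb F_q$ can be factored in time polynomial in $q$ and its degree (Lenstra 1985).

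Let $y$ be optimal for $I'$. Either $0\in X(y,\omega)$, or the left shift at $\omega$ is time-feasible and shorter than $y$, hence not resource-feasible. By Lemma 2,
$$y_\omega\in\{d_{0\omega}\}\cup\Big\{\tau+d_{v\omega}\ \Big|\ v\in V',\ \tau\in\bigcup\nolimits_k\Pi_k\Big\}.$$
We run the second algorithm on each of these values and stop it at its time bound. In time polynomial in $|I|+\bar d$, this yields a list of at most $NK+1$ numbers that contains the shortest duration of $I$.

Let $\varphi$ be a CNF formula of length $\lambda$ without empty clauses, with variables $w_1,\dots,w_\nu$ and $\nu\le\lambda$. For an integer constant $C$ fixed below, choose a prime $q\in[\lambda^C,2\lambda^C]$ and let $s=\lceil\log_2q\rceil$. We may assume that $\lambda$ is so large that $q$ is odd and $s\le\lambda$. For an assignment $w$, let
$$P_w(A)=\sum_{e=1}^{\nu}w_eA^{e-1}\in\mathbb F_q[A].$$

For each $a\in\mathbb F_q$, we extend $\varphi$ by the clauses of a circuit that computes the $s$ binary digits of $P_w(a)$. Lemma 3, applied with these digits as designated variables, gives an instance $I_a$. For an absolute constant $c_0$, it has length at most $\lambda^{c_0}$ and horizon at most $\lambda^{c_0}q$. Its list therefore has at most $\ell=\lfloor\lambda^{c_1}q^{1-\varepsilon}\rfloor$ entries, where $c_1$ does not depend on $C$. We fix $C>(c_1+3)/\varepsilon$, so that $4\ell\lambda<q$.

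Subtracting $2^{s+1}$ from the entries and reducing modulo $q$ gives a set $\Lambda_a\subseteq\mathbb F_q$. If $w$ is the unique satisfying assignment of $\varphi$, then $P_w(a)\in\Lambda_a$ for all $a$.

We recover $P_w$ by the interpolation method of Ar et al. (1998) and Sudan (1997). Linear algebra yields a polynomial $Q(A,B)\ne0$ of degree at most $(q-1)/2$ in $A$ and at most $2\ell$ in $B$ that vanishes at all $(a,a')$ with $a'\in\Lambda_a$. Indeed, there are $(q+1)(2\ell+1)/2$ coefficients and at most $q\ell$ homogeneous conditions. The polynomial $Q(A,P_w(A))$ has $q$ roots and degree at most $(q-1)/2+2\ell\lambda<q$. It is thus zero, and $B-P_w(A)$ divides $Q$.

We factor $Q$ and accept if some factor is a multiple of $B-P_w(A)$ by a constant for a satisfying assignment $w$. This algorithm is polynomial in $\lambda$, accepts every uniquely satisfiable formula, and rejects every unsatisfiable one. □

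**Lemma 3** *Let $\psi$ be a CNF formula with $g$ variables and no empty clause, let $o_0,\dots,o_{s-1}$ be designated variables, and let $L=2^s$. In polynomial time, one can construct a solvable RCPSP instance with $\bar d\le(2g+3)L$. If $\psi$ is satisfiable, its shortest duration is $2L+\min\sum_e2^eo_e$, where the minimum is taken over the satisfying assignments.*

*Proof* Each literal is an activity of length $L$. Two further activities $F$ and $T$ have length $L$, and $F$ precedes $T$. For $e=0,\dots,s-1$, a *job* of length $2^e$ succeeds the literal $o_e$. All demands are zero or one. The two literals of each variable share a resource of capacity one, and so do all jobs. A clause with $\kappa$ distinct literals is a resource of capacity $\kappa$ that is demanded by these literals and by $F$. Sequential processing is feasible, and the bound on $\bar d$ holds.

Given a satisfying assignment, start $F$ and the false literals at $0$, and $T$ and the true literals at $L$. Process the jobs with $o_e=0$ consecutively from time $L$, which takes less than $L$ periods. Process the other jobs consecutively from time $2L$. This schedule is feasible and has duration $2L+\sum_e2^eo_e<3L$.

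Conversely, take a feasible schedule with duration less than $3L$. All activities of length $L$ start before $2L$. Those that start before $L$ are in process in period $L$. The others, which we call late, are in process in period $2L$. Hence exactly one literal of each variable is late, and we declare it true. Activity $F$ is not late, so every clause contains a true literal. Activity $T$ ends no earlier than $2L$, and the jobs with $o_e=1$ start no earlier than $2L$ and do not overlap. The duration is thus at least $2L+\sum_e2^eo_e$. □

## 6 Lower bounds on the enumeration effort

As in Watermeyer and Zimmermann (2022), a *start time restriction* $W=(W_v)_{v\in V'}$ assigns a set of start times to each activity. A start time of $v$ is *$W$-feasible* if it occurs in a time-feasible schedule that lies in $W$. We consider procedures that keep a list of restrictions. They begin with $W_v=\{0,\dots,\bar d'\}$ for all $v$ and use three operations.

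- A *split* replaces $W$ by two restrictions that partition one set $W_v$ in an arbitrary way.
- A *temporal reduction* deletes any number of start times that are not $W$-feasible, and drops $W$ if a set becomes empty.
- A *pruning* drops $W$ if $\sum_v\min_{\tau\in W_v}r^c_{vk}(\tau)>R'_k$ for some resource $k$.

A *refutation* is a sequence of operations that empties the list.

On an unsolvable instance, Algorithms 1 and 2 of Watermeyer and Zimmermann (2022) produce refutations, whatever decomposition and traversal strategies are used. Their initialization and temporal tests are temporal reductions. A deletion by the resource-bound test is a split and a pruning. The deletion of one start time by the $W$-interval test is a split, a temporal reduction, and a pruning.

Let $P(h,p)$ be the instance with $n=2h$ activities of length $p\ge1$, horizon $\bar d=3p$, and only the standard arcs. For $l=1,\dots,h$, activities $2l-1$ and $2l$ have unit demand for a renewable resource $l$ of capacity one. Given a representation $I'$, let $I'_l$ arise by adding the time lags
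$$|S_{2l}-S_{2l-1}|\le p-1.$$
They force an overlap, so $I'_l$ is unsolvable. With the renewable resource at hand, branching on the order of the two activities, as in De Reyck and Herroelen (1998), shows this with three nodes.

The representation is chosen before the two time lags are added. The classical transformation and Theorem 1 are of this kind, because they replace the resource constraints without regard to the time lags. Some such condition is needed, since an unsolvable instance is represented by a trivially unsolvable one. Path lengths and left shifts below refer to $I'$.

### 6.1 Arbitrary representations

**Theorem 4** *Let $I'$ represent $P(1,p)$. Every refutation of $I'_1$ contains at least $\bar d/(6N)$ temporal reductions. This remains true if a pruning may drop any restriction that contains no resource-feasible schedule.*

*Proof* For $t=0,\dots,p$, fix a feasible schedule $y^t$ of $I'$ with $(y^t_1,y^t_2)=(t,t+p)$. Each $y^t$ lies in the initial restriction and is resource-feasible. It can therefore be lost only in a temporal reduction. It suffices to show that one reduction loses at most $2N$ of these schedules.

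Let $W$ contain $y^t$ exactly for $t_1<\dots<t_M$. Define $x^j_v$ as the $j$-th smallest of the numbers $y^{t_1}_v,\dots,y^{t_M}_v$. Order statistics preserve difference constraints. Hence $x^1\le\dots\le x^M$ are time-feasible for $I'$ and lie in $W$, and $(x^j_1,x^j_2)=(t_j,t_j+p)$. Let
$$Y_j=\{v\in V'\mid x^j_v\le p+d_{1v}\}.$$
Then $Y_1\supseteq\dots\supseteq Y_M$. Each of these sets contains activity 1. None contains activity 2, because $d_{12}\le-p$. The chain has at most $N-2$ strict inclusions. Thus all but at most $2N-2$ indices $j$ satisfy $1<j<M$ and $Y_{j-1}=Y_j=Y_{j+1}$. Fix such an index, and let $Y=Y_j$ and $y=y^{t_j}$. We show that $y$ is not lost.

Let $z^+$ agree with $x^{j+1}$ on $Y$ and with $x^j$ elsewhere. Let $z^-$ agree with $x^j$ on $Y$ and with $x^{j-1}$ elsewhere. Both lie in $W$ and are time-feasible for $I'$. For arcs within $Y$, outside $Y$, or entering $Y$, this follows from the time-feasibility and monotonicity of the $x^j$. For an arc $(u,v)$ that leaves $Y$, we have
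$$z^\pm_u+\delta_{uv}\le p+d_{1u}+\delta_{uv}\le p+d_{1v}<z^\pm_v.$$

The schedules $y\vee z^+$ and $y\wedge z^-$ also lie in $W$. They start activities 1 and 2 at $(t_{j+1},t_j+p)$ and $(t_j,t_{j-1}+p)$, respectively. Both differences lie in $[0,p-1]$, so both schedules are time-feasible for $I'_1$.

For each $v$, the values $z^-_v$ and $z^+_v$ are consecutive order statistics of a collection that contains $y_v$. Hence $y_v\ge z^+_v$ or $y_v\le z^-_v$, and one of the two schedules starts $v$ at $y_v$. All start times of $y$ are therefore $W$-feasible in $I'_1$. □

The classical transformation has $N=4$ and admits a refutation with $\mathcal O(\bar d)$ operations: fix $S_1$ and distinguish $S_2\le S_1$ from $S_2>S_1$. No representation improves on the product of $N$ and this number by more than a constant factor.

### 6.2 Compact representations

The classical transformation allows each pair of activities to be treated separately. A compact representation with few resources does not.

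**Theorem 5** *Let $I'$ represent $P(h,p)$ with $\mu$ resources, and let $r=\lceil h/\mu\rceil$. For some $l$, the number of prunings in every refutation of $I'_l$ is at least*
$$\left(\frac{\bar d}{3hN(N+1)J}\right)^{r}.$$
*Conversely, for every $\mu\ge2$ there is a representation with at most $\mu$ resources and $N+J=\mathcal O(h\log\bar d)$ for which each $I'_l$ has a refutation with $\bar d^{\,\mathcal O(r)}$ operations.*

*Proof* For each $l$, fix a refutation of $I'_l$ with the fewest prunings. For each pruning, fix one resource that justifies it. For $t\in\{0,\dots,p\}^h$, fix a feasible schedule $y^t$ of $I'$ with $y^t_{2l-1}=t_l$ and $y^t_{2l}=t_l+p$ for all $l$.

Let $z^{t,l}$ be the left shift of $y^t$ at activity $2l$. By Lemma 2(c), it is time-feasible for $I'_l$. It is never lost in a temporal reduction, so it lies in a pruned restriction $W^{t,l}$. Let $k(t,l)$ be the resource of this pruning. Its capacity is exceeded by $z^{t,l}$.

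Among the activities $v\in X(y^t,2l)$ with $(v,y^t_v)$ critical for $k(t,l)$, choose $v(t,l)$ with the greatest demand for this resource. Call this demand $D(t,l)$. By Lemma 2 and (2), we have $D(t,l)>0$ and
$$r^c_{k(t,l)}(z^{t,l})\le R'_{k(t,l)}+N\,D(t,l),\tag{3}$$
$$t_l+p=y^t_{v(t,l)}+d_{v(t,l),\,2l}.\tag{4}$$

For each $t$, there is a set $H$ of $r$ indices on which $k(t,\cdot)$ is constant. Choose such a set and an index $l\in H$ that minimizes $D(t,\cdot)$ on $H$. There are $r\binom hr\le h^r$ possible pairs $(H,l)$. Hence one pair is chosen for a set $\mathcal T$ of at least $(p+1)^h/h^r$ vectors $t$. We fix this pair.

Consider a restriction $W$ that is pruned in the refutation of $I'_l$ by resource $k$, and let $u_v=\min_{\tau\in W_v}r^u_{vk}(\tau)$. Let $t\in\mathcal T$ satisfy $W^{t,l}=W$. The pruning condition and (3) give
$$\sum_{v\in V'}r^d_{vk}\big(r^u_{vk}(z^{t,l}_v)-u_v\big)<N\,D(t,l),$$
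and all terms of the sum are nonnegative. For $l'\in H$, the activity $v=v(t,l')$ has demand $r^d_{vk}\ge D(t,l)$. Therefore $0\le r^u_{vk}(z^{t,l}_v)-u_v\le N-1$. Since $z^{t,l}_v\in\{y^t_v-1,y^t_v\}$ and $(v,y^t_v)$ is critical for $k$,
$$r^u_{vk}(y^t_v)\in\{u_v-1,\dots,u_v+N-1\}.\tag{5}$$

By (2), the usage $r^u_{vk}(\tau)$ does not increase while $\tau$ runs through an interval of $\Pi_k$, and it drops at each critical pair. For fixed $v$, each usage value thus belongs to at most $J$ pairs that are critical for $k$. By (5), there are at most $N(N+1)J$ possibilities for the pair $(v,y^t_v)$ once $W$ is given. By (4), this pair determines $t_{l'}$.

Consequently, at most $(N(N+1)J)^r(p+1)^{h-r}$ vectors $t\in\mathcal T$ have $W^{t,l}=W$. Dividing $|\mathcal T|$ by this number and using $p+1>\bar d/3$ proves the lower bound.

For the converse, divide the pairs into at most $\lfloor\mu/2\rfloor$ nonempty groups of at most $3r$ pairs each. This is possible because $\lfloor\mu/2\rfloor\ge\mu/3$. Apply the construction of Theorem 1 with $b=1$ to each group, with two resources per group and a common end event. In Lemma 1, each pair contributes six inequalities and $\mathcal O(\log\bar d)$ binary variables.

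To refute $I'_l$, perform one temporal reduction. Then split until the original start times and the binary variables of the group containing pair $l$ are fixed. This gives $\bar d^{\,\mathcal O(r)}$ restrictions. In each of them, a temporal reduction either drops the restriction or fixes all activities of the group. In the latter case pair $l$ overlaps, so one of the two resources of the group permits a pruning. □

For fixed $n=2h$, a representation of polynomial size has $N,J\le(\log\bar d)^{\mathcal O(1)}$. Theorem 5 then gives $\bar d^{\,\lceil n/(2\mu)\rceil-o(1)}$ prunings. A node of Algorithm 2 in Watermeyer and Zimmermann (2022) accounts for at most $N(\bar d'+1)$ prunings, because each one deletes a start time. If $\bar d'=\mathcal O(\bar d)$, its search tree therefore has at least
$$\bar d^{\,\lceil n/(2\mu)\rceil-1-o(1)}$$
nodes. This holds even if all four consistency tests of that paper are iterated to a fixed point at every node.

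## 7 Conclusions

We have determined how far the transformation of renewable into partially renewable resources can be improved. With listed periods, the dependence on the horizon can be reduced from $\bar d$ to $\sqrt{\bar d}$. No representation does better, and unless NP = RP, neither does any transformation covered by Theorem 3. With period sets encoded as intervals, polynomial size is possible. Two resources are sufficient in both cases, and no representation of a single machine with two or more activities has fewer.

For representations that are independent of the added time lags, these savings do not remove the pseudo-polynomial effort of partition-based enumeration. Compact representations with few resources even raise its exponent. This gives a worst-case justification for the proposal of Watermeyer and Zimmermann (2022) to combine their algorithm with branching schemes for renewable resources.

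The bounds of Sect. 6 count the operations defined there. They do not cover linear programming bounds, and they count the $W$-interval test once for each deleted start time. We make no claim about computing times on benchmark instances, where the large demands in Theorem 1 may be an obstacle. It remains open whether the conclusion of Theorem 3 can be strengthened to P = NP.
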